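# Online Learning via Exponential Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For prediction with the absolute loss, Rakhlin, Sridharan and Tewari showed that the minimax regret $\mathcal V_T$ and an entropy integral agree up to a factor $O(\log^{3/2}T)$. For a general bounded loss, their upper bound can be linear in $T$ on learnable problems, and the known dimension-based bounds are a polynomial factor apart. We introduce a covering number whose entropy integral $\mathfrak E_T$ satisfies
$$\tfrac1{77}\,\mathcal V_T\;\le\;\mathfrak E_T\;\le\;C\big(\mathcal V_T\log T+\sqrt{T\log T}\big)$$
for every bounded loss, every function class and every $T\ge2$. The factor $\log T$ is sharp, and it becomes a constant for rates $T^\theta$ with $\theta>1/2$. No convexity, compactness or minimax theorem is assumed. As an application, we obtain a contraction principle for the minimax value itself. It gives dimension-free regret $O(\sqrt T\log T)$ for non-convex problems in which uniform convergence fails.

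## 1 Introduction

We ask what determines the regret of sequential prediction when nothing is assumed about the data and only boundedness is assumed about the loss. Fix an instance set $\mathcal X$, a label set $\mathcal Y$, a decision set $\mathcal D$, a loss $\ell:\mathcal D\times\mathcal Y\to[0,1]$ and a nonempty class $\mathcal F\subseteq\mathcal D^{\mathcal X}$. On round $t$ the learner sees $x_t$, chooses a distribution $q_t$ on $\mathcal D$, and then sees $y_t$. Its regret is
$$\sum_t\ell(q_t,y_t)-\inf_{f\in\mathcal F}\sum_t\ell(f(x_t),y_t),\qquad \ell(q,y)=\mathbb E_{a\sim q}\,\ell(a,y).$$

For binary classification the question goes back to Littlestone (1988) and Ben-David, Pál and Shalev-Shwartz (2009). Rakhlin, Sridharan and Tewari (2015) answered it for real-valued classes with the absolute loss. Their Theorem 10 characterizes learnability, and places the minimax regret, the sequential Rademacher complexity and a sequential entropy integral within $O(\log^{3/2}T)$ of one another.

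Later work refined this picture for particular losses. Alon et al. (2021) and Block, Dagan and Rakhlin (2021) removed logarithms by using fractional covers, and Shao and Tao (2026) constructed finite covers whose size is independent of $T$. Rakhlin and Sridharan (2014) treated the square loss. Ashkezari and Ben-David (2026) obtained the optimal multiclass rate.

For a general loss, sequential Rademacher complexity gives only an upper bound. It need not vanish on learnable problems, either in convex optimization (Shalev-Shwartz et al., 2009) or in multiclass prediction (Hanneke et al., 2023). The closest earlier result at our level of generality is due to Raman, Subedi and Tewari (2023). They characterize learnability by the *sequential minimax dimension* $\mathrm{SM}_\gamma$. They bound the regret below by $\gamma\,\mathrm{SM}_\gamma$ when $T\ge \mathrm{SM}_\gamma$, and above by
$$\gamma T+\mathrm{SM}_\gamma+4\sqrt{\mathrm{SM}_\gamma\,T\log T}.$$
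If $\mathrm{SM}_\gamma\asymp\gamma^{-2}$, this leaves the exponent anywhere between $1/2$ and $3/4$.

Our aim is to extend the two-sided entropy characterization to every bounded loss. We cover the class by learners, and we ask only that each comparator be either followed closely or beaten. We then prove both a Dudley-type upper bound and a Sudakov-type lower bound for these covers.

Several ingredients are borrowed. Covers built by running a learner on subsequences appear in Zhang (2002), Ben-David et al. (2009) and Hanneke et al. (2023), and with random subsequences in Alon et al. (2021). Our upper bound follows the pattern of algorithmic chaining (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015), with a second-order correction in the spirit of Cesa-Bianchi, Mansour and Stoltz (2007). Our covering condition is a pathwise relative of the central condition of van Erven et al. (2015). We derandomize with the potential method of Erdős and Selfridge (1973).

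## 2 Minimax Value and Learnability

A *learner* $A$ is a map from past examples and the current instance to a finitely supported distribution on $\mathcal D$. Given a sequence of length $m$ and a comparator $f\in\mathcal F$, write
$$u_t=\ell(q_t,y_t),\qquad c_t=\ell(f(x_t),y_t),\qquad r_t=u_t-c_t,$$
$$R(A)=\sum_{t=1}^m r_t,\qquad Q(A)=\sum_{t=1}^m r_t^2 .$$
The minimax value is
$$\mathcal V_T=\inf_A\ \sup_{0\le m\le T}\ \sup_{(x_t,y_t)_{t\le m}}\ \sup_{f\in\mathcal F}R(A).$$
It is non-decreasing in $T$ and lies in $[0,T]$. The problem is *online learnable* if $\mathcal V_T=o(T)$.

This definition lets the adversary stop early. That makes no difference if each $f$ makes an optimal decision on some example, since a short sequence can be padded with that example. The absolute, square and zero-one losses have this property, as does online convex optimization.

Below, $T\ge2$, and a *sequence* has length at most $T$. The letters $c$ and $C$ denote positive universal constants, and $C_\kappa$ depends only on $\kappa$.

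## 3 Exponential Covering Numbers

**Definition 1.** Let $\alpha>0$ and $\lambda\in(0,1]$. A finite family $\mathcal E$ of learners is an *exponential $\alpha$-cover at rate $\lambda$* if, for every sequence and every $f\in\mathcal F$, some member of $\mathcal E$ satisfies
$$\sum_t\big(e^{\lambda r_t}-1\big)\le\lambda^2\alpha^2T .$$
The least size of such a family is denoted $\mathcal N_\lambda(\alpha,T)$.

Since $e^x-1\ge x+x^2/3$ for $x\ge-1$, the covering member satisfies
$$R+\tfrac\lambda3Q\le\lambda\alpha^2T. \tag{1}$$
In particular,
$$Q\le6\alpha^2T\qquad\text{or}\qquad R+\tfrac\lambda6Q\le0. \tag{2}$$
The first alternative is ordinary $\ell_2$ approximation of the comparator's losses. The second waives approximation when the member beats the comparator by a margin proportional to their squared distance.

In the other direction, $e^r-1\le2\max\{r,0\}$ for $r\le1$, so one-sided approximations yield covers. For example, for a multiclass problem of Littlestone dimension $d$, the experts of Hanneke et al. (2023) give $\mathcal N_1(\alpha,T)\le\sum_{i\le d}\binom Ti$ whenever $\alpha^2\ge2d/T$.

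The rate $\lambda=1$ suffices for most purposes. We also allow smaller rates, down to the natural learning rate for a family of the given size and radius.

**Definition 2.** The *entropy* at scale $\alpha$ is
$$H(\alpha)=\min\big\{\log 2\mathcal N_\lambda(\alpha,T):\ \lambda\in(0,1],\ \ \log 2\mathcal N_\lambda(\alpha,T)\le\lambda^2\alpha^2T\big\},$$
with $\min\emptyset=\infty$. The *integrated complexity* is
$$\mathfrak E_T=\int_0^1\min\Big\{\alpha T,\sqrt{T\,H(\alpha)}\Big\}\,d\alpha
=\inf_{0\le\alpha\le1}\Big\{\frac{\alpha^2T}2+\sqrt T\int_\alpha^1\sqrt{H(\beta)}\,d\beta\Big\}.$$

The two expressions agree because $H$ is non-increasing. Whether or not $\lambda=1$ satisfies the constraint in Definition 2, we have
$$\min\Big\{\alpha T,\sqrt{TH(\alpha)}\Big\}\le\sqrt{T\log2\mathcal N_1(\alpha,T)}. \tag{3}$$

## 4 Structural Properties

The theory rests on two lemmas. All proofs are in the Appendix. The first lemma merges a family of learners into one, at a price that is small when a reference learner stays close to the comparator.

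**Lemma 3.** Let $0<\eta\le1/3$, let $\mathcal B$ be a finite family of learners, and let $W$ be a learner. There is a learner $\widehat A=\mathrm{Agg}_\eta(\mathcal B,W)$ such that, for every sequence and comparator,
$$R(\widehat A)+\frac\eta4Q(\widehat A)\le\min_{A\in\mathcal B}\big\{R(A)+\eta Q(A)\big\}+\frac{3\eta}2Q(W)+\frac{2\log|\mathcal B|}\eta .$$

The second lemma expands a single learner into a cover. For use in Section 6 we state it for $k$ copies of the problem.

In the *$k$-fold problem*, the learner outputs $(q_{t,1},\dots,q_{t,k})$ and the comparator lies in $\mathcal F^k$. A label consists of $(y_{t,1},\dots,y_{t,k})$ and a map $\omega_t$ from $[0,1]^k$ to non-negative vectors with sum at most one. Define $u_{t,i}$ and $c_{t,i}$ coordinatewise, and let $\omega_{t,i}$ be the $i$th coordinate of $\omega_t(u_{t,1},\dots,u_{t,k})$. The original problem is the case $k=1$, $\omega_t\equiv1$.

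**Lemma 4.** Let $\kappa\ge1$, $0<\lambda\le\kappa$, $0\le\varepsilon\le1$, $B\ge0$ and $1\le k\le T$. Suppose a learner $A$ satisfies $R(A)\le B+\varepsilon m$ for all sequences of length $m\le T$ and all comparators. Then there is a family $\mathcal E$ of $k$-fold learners, which use only outputs of $A$, with
$$\log2|\mathcal E|\le C_\kappa(\lambda kB+\log T),$$
such that for every sequence and comparator some member satisfies
$$\sum_t\sum_{i=1}^k\omega_{t,i}\big(e^{\lambda(u_{t,i}-c_{t,i})}-1\big)\le C_\kappa(\lambda kB+\lambda\varepsilon T+1).$$

The hypothesis controls only the sum of the $r_t$, in which large terms may cancel. The conclusion also controls their squares. The gain comes from applying the hypothesis to subsequences that slightly favor the rounds where $r_t$ is large.

## 5 Main Results

We first bound the value by the integrated complexity.

**Theorem 5.** For every loss with values in $[0,1]$ and every class,
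$$\mathcal V_T\le77\,\mathfrak E_T .$$

The next theorem is the converse. It holds for each individual problem.

**Theorem 6.** For every loss with values in $[0,1]$, every class and every $\alpha>0$,
$$\min\Big\{\alpha^2T,\ \alpha\sqrt{TH(\alpha)}\Big\}\le C\big(\mathcal V_T+\alpha\sqrt{T\log T}\big). \tag{4}$$
Furthermore,
$$\mathfrak E_T\le C\big(\mathcal V_T\log T+\sqrt{T\log T}\big) \tag{5}$$
and
$$\mathfrak E_T\le C\Big(\sum_{j\ge0:\,2^j\le T}\mathcal V_{2^j}\sqrt{T/2^j}+\sqrt{T\log T}\Big). \tag{6}$$
Inequality (6) uses only covers at rate $\lambda=1$.

Together these give the counterpart, for arbitrary bounded losses, of Theorem 10 of Rakhlin et al. (2015).

**Theorem 7.** For any loss with values in $[0,1]$ and any class, the following are equivalent.

1. The problem is online learnable.
2. $\mathfrak E_T=o(T)$.
3. For every $\alpha>0$, $\log\mathcal N_1(\alpha,T)=o(T)$.
4. For every $\alpha>0$, $\log\mathcal N_1(\alpha,T)=O(\log T)$.

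If $\mathcal V_T=\Omega(\sqrt{T/\log T})$, then $\mathcal V_T$ and $\mathfrak E_T$ differ by a factor of at most $O(\log T)$. For every $\theta>1/2$,
$$\mathcal V_T\asymp T^\theta\quad\text{if and only if}\quad\mathfrak E_T\asymp T^\theta .$$

### 5.1 The Absolute Loss

Let $\mathcal D=\mathcal Y=[-1,1]$ and $\ell(a,y)=|a-y|/2$. By Proposition 9 of Rakhlin et al. (2015), $\mathcal V_T$ is of the order of $T$ times the sequential Rademacher complexity, and it is $\Omega(\sqrt T)$ once $\mathcal F$ contains two distinct functions. The $O(\log T)$ comparison in Theorem 7 therefore applies to every nontrivial class in their setting.

For this loss, sharper logarithms were already available through the fractional covers of Block et al. (2021). Its role here is to show that (5) cannot be improved.

**Proposition 8.** Let $\mathcal X$ be the unit ball of $\ell_2$ and $\mathcal F=\{\langle w,\cdot\rangle:\|w\|\le1\}$, with the loss above. Then $\mathcal V_T\le\sqrt T$, while $\mathfrak E_T\ge c\sqrt T\log T$ for all large $T$.

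### 5.2 Curved Losses

The quantity $\mathfrak E_T$ is always at least of order $\sqrt T$, whereas curvature of the loss can make the regret smaller. For exp-concave losses, such as the square loss, the same covers determine the value through a single scale.

**Corollary 9.** Suppose $\mathcal D$ is convex and, for some $\mu\in(0,1]$, the function $e^{-\mu\ell(\cdot,y)}$ is concave for all $y$. Then, for every class,
$$\mu\,\mathcal V_T\le\inf_{\alpha>0}\big\{\alpha^2T+\log\mathcal N_1(\alpha,T)\big\}\le C(\mathcal V_T+\log T).$$
The right-hand inequality holds for every loss with values in $[0,1]$.

## 6 Further Examples

A regret bound need not survive a non-convex transformation of the loss in any evident way. Exponential covers do survive many such transformations. We can therefore pass from a learner to covers, transform the covers, and return to a learner.

### 6.1 Contraction for the Minimax Value

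Fix $\kappa\ge1$. Call $\Phi:[0,1]^k\to[0,1]$ *$\kappa$-regular* if, for each $u$, there are weights $\omega_i(u)\ge0$ with sum at most one such that
$$e^{\Phi(u)-\Phi(v)}-1\le\frac1\kappa\sum_{i=1}^k\omega_i(u)\big(e^{\kappa(u_i-v_i)}-1\big)\qquad\text{for all }v\in[0,1]^k. \tag{7}$$

*Soft minima.* For a probability vector $\pi$, the map $\Phi(u)=-\log\sum_i\pi_ie^{-u_i}$ satisfies (7) with equality, for $\kappa=1$ and $\omega_i(u)=\pi_ie^{-u_i}/\sum_j\pi_je^{-u_j}$.

*Monotone links.* Let $\phi:[0,1]\to[0,1]$ be twice differentiable, with $0\le\phi'\le1$ and $\phi''\ge-(\kappa-1)\phi'$. Put $\chi=-e^{-\phi}$. Then $\chi''\ge-\kappa\chi'$, so $e^{\kappa v}\chi'(v)$ is non-decreasing. Integrating gives, for either order of $u$ and $v$,
$$\chi(u)-\chi(v)\le\chi'(u)\,\frac{e^{\kappa(u-v)}-1}\kappa .$$
Multiplying by $e^{\phi(u)}$ gives (7) with $\omega(u)=\phi'(u)$. In particular, the sigmoids $1/(1+e^{-a(v-b)})$ with $0<a\le4$ are $5$-regular.

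The *composite problem* has decisions in $\mathcal D^k$, comparators in $\mathcal F^k$, and loss
$$\Phi\big(\ell(a_1,y_1),\dots,\ell(a_k,y_k)\big).$$
On each round the adversary chooses $y_1,\dots,y_k$ and a $\kappa$-regular map $\Phi$.

**Theorem 10.** Suppose $\mathcal D$ is convex and $\ell(\cdot,y)$ is convex for all $y$. Then the value of the composite problem is at most
$$C_\kappa\Big(\sqrt{kT}\sum_{j\ge0:\,2^j\le T}2^{-j/2}\big(1+\mathcal V_{2^j}\big)+\sqrt{T\log T}\Big),$$
where $\mathcal V$ is the value of the original problem.

### 6.2 Non-Convex Losses in Hilbert Space

Take $\mathcal D$ to be the unit ball of a Hilbert space, with constant comparators. Let the labels be convex $1$-Lipschitz functions $g:\mathcal D\to[0,1]$, and let $\ell(w,g)=g(w)$. Online gradient descent (Zinkevich, 2003), started at zero with step $n^{-1/2}$, gives $\mathcal V_n\le\sqrt n$. Theorem 10 then has the following consequence.

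**Corollary 11.** For losses $\Phi_t(g_{t,1}(w_1),\dots,g_{t,k}(w_k))$, with $g_{t,i}$ as above and $\Phi_t$ $\kappa$-regular, the minimax regret is at most $C_\kappa\sqrt{kT}\log T$ in every dimension.

This covers sigmoids of arbitrary convex Lipschitz functions, and soft clustering with arbitrary convex Lipschitz costs.

In infinite dimension, the Rademacher complexity of the loss class gives no sublinear bound, even for $k=1$ and a fixed strictly increasing link $\phi$. To see this, index $2^T$ orthonormal vectors $e_I$ by the subsets $I\subseteq\{1,\dots,T\}$, and put $g_t(w)=\max\{0,\max_{I\ni t}\langle w,e_I\rangle\}$. The comparators $e_I$ realize every loss vector in $\{\phi(0),\phi(1)\}^T$.

### 6.3 Comparison with the Sequential Minimax Dimension

The dimension $\mathrm{SM}_\gamma$ is the largest number of rounds for which an adversary, choosing $y_t$ after seeing $q_t$, can ensure that some comparator has $r_t\ge\gamma$ on every round. We show that no bound which is a monotone function of this dimension can yield Corollary 11.

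Take $k=1$ and the identity link in infinite dimension. On round $t\le d$, the adversary plays $g_t(w)=(1+\sigma_t\langle w,e_t\rangle)/2$, with the sign $\sigma_t$ chosen to make the learner's loss at least $1/2$. The comparator $-d^{-1/2}\sum_t\sigma_te_t$ has $r_t\ge1/(2\sqrt d)$ throughout. Hence $\mathrm{SM}_\gamma\ge\lfloor1/(4\gamma^2)\rfloor$.

Now consider binary classification on $\mathbb N$ with an additional decision, abstention, which costs $p=1/(2n)$. Let $\mathcal F$ consist of the classifiers with at most $n^2$ positive points. Abstaining shows that $\mathrm{SM}_\gamma=0$ for $\gamma>p$. Predicting negative except at known positives shows that $\mathrm{SM}_\gamma\le n^2$ for all $\gamma$. So $\mathrm{SM}_\gamma\le\lfloor1/(4\gamma^2)\rfloor$ at every scale.

Let $T=2n^3$. Present fresh points, each labeled positive independently with probability $p$, and stop at time $T$ or at the $n^2$th positive. Some comparator has zero loss, and every decision has expected loss at least $p$ per round. By Wald's identity,
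$$\mathcal V_T\ge\mathbb E\min\{n^2,\mathrm{Bin}(T,p)\}\ge n^2-n/2\ge cT^{2/3}.$$
Thus the second problem has no larger dimension at any scale, but polynomially larger regret.

## 7 Discussion

Entropy determines the minimax regret well beyond the range in which uniform convergence holds, provided that comparators which are clearly beaten need not be approximated. Three limitations remain.

- Because of the additive term in (5), we do not characterize rates below $\sqrt{T/\log T}$, except for the losses in Corollary 9.
- The characterization is by covering numbers. We do not know a shattering dimension that determines the rate for all bounded losses.
- The learners constructed here are not computationally efficient.

## Appendix: Proofs

**Proof of Lemma 3.** Let $\gamma=\eta/2$ and $g(s)=s+\gamma s^2$. On $[-1,1]$ we have $g'(s)^2\le(1+2\gamma)^2\le2$. Therefore $(e^{-\gamma g})''=\gamma^2e^{-\gamma g}(g'^2-2)\le0$ there.

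Write $u^A_t$ for the loss of $A$ and $w_t$ for the loss of $W$. On round $t$, let $\widehat A$ play the mixture of the outputs of $\mathcal B$ with weights proportional to $\exp(-\gamma\sum_{s<t}g(u_s^A-w_s))$. Its loss $\hat u_t$ is the corresponding weighted mean of the $u_t^A$.

By concavity, round $t$ multiplies the total weight by at most $e^{-\gamma g(\hat u_t-w_t)}$. So, for every $A\in\mathcal B$,
$$\sum_tg(\hat u_t-w_t)\le\sum_tg(u^A_t-w_t)+\frac{\log|\mathcal B|}\gamma .$$
Adding $\sum_t(w_t-c_t)$ to both sides gives
$$R(\widehat A)+\gamma\|\hat u-w\|_2^2\le R(A)+\gamma\|u^A-w\|_2^2+\frac{\log|\mathcal B|}\gamma .$$
Finally, use $\|u^A-w\|_2^2\le2Q(A)+2Q(W)$ and $\|\hat u-w\|_2^2\ge\frac12Q(\widehat A)-Q(W)$. ∎

**Proof of Lemma 4.** A *scenario* is an array $\bar c\in\{0,1/T,\dots,1\}^{T\times k}$. For a sequence and a comparator, the *true scenario* rounds each $c_{t,i}$ up to this grid and is zero after the sequence ends. Given a scenario and a $k$-fold learner, set
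$$\rho_{t,i}=u_{t,i}-\bar c_{t,i}-\varepsilon,\qquad s_t=\sum_{i=1}^k\omega_{t,i}\big(e^{\lambda\rho_{t,i}}-1\big).$$
Then $\rho_{t,i}\le1$ and $-1\le s_t\le e^\kappa$. Put
$$h=\lambda kB+1,\qquad\theta_0=\tfrac12e^{-\kappa},\qquad M=e^{10h+2\kappa+1},\qquad N=\lfloor4MkT\log(T+1)\rfloor+1 .$$

*Step 1: a dichotomy.* Fix $0<\theta\le\theta_0$. We construct $N$ learners such that, for every sequence of length $m$ and every comparator, one of them satisfies, in the true scenario,
$$\sum_{t\le m}s_t\le\frac h\theta\qquad\text{or}\qquad\sum_{t\le\tau}s_t\le-\frac{4h}\theta\ \text{ for some }\tau\le m. \tag{8}$$

Each learner keeps $k$ copies of $A$ and plays their outputs at $x_t$. After seeing the label, it selects an index $i_t\in\{0,\dots,k\}$. If $i_t\ge1$, it appends $(x_t,y_{t,i_t})$ to the history of copy $i_t$. No other copy is updated. Set $\rho_{t,0}=0$.

Each copy is a run of $A$ on a subsequence. So, however the indices are selected, the true scenario satisfies
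$$\sum_{t\le\tau}\rho_{t,i_t}\le kB\qquad\text{for all }\tau\le m. \tag{9}$$

For each learner and each scenario, define
$$Z_\tau=\exp\Big(2\sum_{t\le\tau}(\lambda\rho_{t,i_t}-\theta s_t)\Big),$$
frozen at the first time it is at least $e^{10h}$. One round multiplies $Z$ by at most $e^{2\kappa+1}$. Hence $0\le Z_\tau\le M$ always.

Fix the past and the example of round $t$, and suppose for the moment that $i_t$ equals each $i\ge1$ with probability $\theta\omega_{t,i}$. With $a_i=e^{\lambda\rho_{t,i}}-1$,
$$\mathbb E\,e^{2\lambda\rho_{t,i_t}}=1+\theta\sum_i\omega_{t,i}(2a_i+a_i^2)\ \ge\ 1+2\theta s_t+\theta s_t^2\ \ge\ e^{2\theta s_t}.$$
The first inequality is Cauchy–Schwarz. The second uses $e^x\le1+x+x^2$ for $x\le1$, together with $2\theta s_t\le1$ and $\theta\le1/4$. Thus $\mathbb EZ_t\ge Z_{t-1}$ in every scenario. Note that the law of $i_t$ does not depend on the scenario.

Index the learners by $p$ and consider the potential
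$$\Psi_t=\sum_{\bar c}\ \prod_{p=1}^N\Big(1-\frac{Z^p_t(\bar c)}M\Big).$$
If the $N$ indices are drawn independently as above, the factors in each product are independent and non-negative. So $\mathbb E\Psi_t\le\Psi_{t-1}$.

We now select deterministically the lexicographically first vector of indices for which $\Psi_t\le\Psi_{t-1}$. This choice depends only on the examples seen so far. It therefore defines $N$ learners, each of which simulates the whole system.

Suppose that $Z^p_m\le1/2$ for all $p$ in the true scenario. Then
$$\Big(1-\frac1{2M}\Big)^N\le\Psi_m\le\Psi_0=(T+1)^{kT}\Big(1-\frac1M\Big)^N .$$
Since $(1-\frac1{2M})/(1-\frac1M)\ge1+\frac1{2M}\ge e^{1/(4M)}$, this contradicts the choice of $N$. So some learner has $Z_m>1/2$.

If its process froze at time $\tau$, then (9) gives $10h\le2h-2\theta\sum_{t\le\tau}s_t$, which is the second alternative in (8). Otherwise (9) gives $-\log2\le2\lambda kB-2\theta\sum_{t\le m}s_t$, which implies the first.

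*Step 2: removing the second alternative.* Let $J=\lceil\log_2T\rceil$. For $0\le j\le J$, let $\mathcal P_j$ be the family from Step 1 with $\theta=2^{-j}\theta_0$, and put $b_j=2^jh/\theta_0$.

Let $\mathcal E$ consist of all learners of the following form. Split time into three consecutive, possibly empty, intervals. On each interval, run a member of $\bigcup_j\mathcal P_j$ started afresh. Then $|\mathcal E|\le(T+1)^2((J+1)N)^3$, which gives the claimed bound on $\log2|\mathcal E|$.

Fix a sequence and a comparator. Call $j$ *good* if, for every interval $I$ of the sequence, some member of $\mathc al P_j$ started afresh on $I$ has $\sum_{t\in I}s_t\le b_j$. The index $J$ is good, because $b_J\ge e^\kappa T$. If $0$ is good, some member of $\mathcal E$ has $\sum_ts_t\le b_0$.

Otherwise there is a $j<J$ such that $j$ is not good and $j+1$ is good. Apply (8) to an interval witnessing that $j$ is not good. The first alternative fails, so on some subinterval $I$ a freshly started member of $\mathcal P_j$ has
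$$\sum_{t\in I}s_t\le-4b_j=-2b_{j+1}.$$
On each of the two intervals before and after $I$, some member of $\mathcal P_{j+1}$ has sum at most $b_{j+1}$. Splicing the three gives a member of $\mathcal E$ with $\sum_ts_t\le0$.

In both cases, then, some member of $\mathcal E$ has $\sum_ts_t\le b_0=2e^\kappa h$.

*Step 3: removing the shift.* Let $\delta=\varepsilon+1/T\le2$. In the true scenario, $u_{t,i}-c_{t,i}\le\rho_{t,i}+\delta$. Hence
$$\sum_t\sum_i\omega_{t,i}\big(e^{\lambda(u_{t,i}-c_{t,i})}-1\big)\le e^{\lambda\delta}b_0+T(e^{\lambda\delta}-1)\le e^{2\kappa}(b_0+\lambda\varepsilon T+\kappa).$$
This is the required bound. ∎

**Proof of Theorem 5.** Let $\beta_j=4^{-j}$ and $H_j=H(\beta_j)$ for $j\ge0$. If $H_0=\infty$, then $\mathfrak E_T=T/2$ and there is nothing to prove. A finite $H_j$ satisfies $\log2\le H_j\le\beta_j^2T$, so there is a last index $K$ with $H_K<\infty$.

For $j\le K$, choose a cover $\mathcal E_j$ and a rate $\lambda_j$ attaining $H_j$, and put
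$$\eta_j=\frac16\sqrt{\frac{H_j}{\beta_j^2T}},\qquad\sigma_j=\beta_j\sqrt{TH_j}.$$
Definition 2 gives $\eta_j\le\lambda_j/6$. Monotonicity of $H$ gives $\eta_{j-1}\le\eta_j/4$.

By downward induction on $j$, we construct families $\mathcal B_j$ with $\log|\mathcal B_j|\le H_j$ such that, for every sequence and comparator,
$$\min_{A\in\mathcal B_j}\big\{R(A)+\eta_jQ(A)\big\}\le G_j:=\beta_K^2T+36\sum_{i=j+1}^K\sigma_i .$$
By (1), we can take $\mathcal B_K=\mathcal E_K$. Given $\mathcal B_j$, define
$$\mathcal B_{j-1}=\mathcal E_{j-1}\cup\big\{\mathrm{Agg}_{\eta_j}(\mathcal B_j,W):W\in\mathcal E_{j-1}\big\}.$$
Its size is at most $2|\mathcal E_{j-1}|=e^{H_{j-1}}$.

Let $W\in\mathcal E_{j-1}$ cover the given comparator. If the second alternative of (2) holds, then $R(W)+\eta_{j-1}Q(W)\le0$, and $W$ itself suffices. Otherwise $Q(W)\le96\beta_j^2T$. Lemma 3 then shows that $\widehat A=\mathrm{Agg}_{\eta_j}(\mathcal B_j,W)$ satisfies
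$$R(\widehat A)+\eta_{j-1}Q(\widehat A)\le G_j+144\,\eta_j\beta_j^2T+\frac{2H_j}{\eta_j}=G_j+36\sigma_j=G_{j-1}.$$

Finally, apply Lemma 3 to $\mathcal B_0$ with $\eta=\eta_0$ and an arbitrary reference learner, for which $Q(W)\le T$. This gives
$$\mathcal V_T\le G_0+13\sigma_0\le\beta_K^2T+36\sum_{j=0}^K\sigma_j .$$

For $j\le K$, the integrand defining $\mathfrak E_T$ is at least $(\alpha/\beta_j)\sqrt{TH_j}$ on $[\beta_{j+1},\beta_j]$. On $(0,\beta_{K+1}]$ it equals $\alpha T$. Therefore
$$\mathfrak E_T\ge\frac1{32}\beta_K^2T+\frac{15}{32}\sum_{j=0}^K\sigma_j ,$$
and the theorem follows because $36\cdot32/15<77$. ∎

**Proof of Theorem 6.** Apply Lemma 4 with $k=\kappa=1$, $\varepsilon=0$ and $B=\mathcal V_T+1$. For each $\lambda\in(0,1]$ we obtain a family $\mathcal E$ such that, for every sequence and comparator,
$$\max\Big\{\log2|\mathcal E|,\ \min_{A\in\mathcal E}\sum_t(e^{\lambda r_t}-1)\Big\}\le C_0(\lambda\mathcal V_T+\log T), \tag{10}$$
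where $C_0$ is universal. Given $\alpha$, set
$$\lambda=\max\Big\{\frac{2C_0\mathcal V_T}{\alpha^2T},\ \sqrt{\frac{2C_0\log T}{\alpha^2T}}\Big\}.$$
If $\lambda\le1$, the right side of (10) is at most $\lambda^2\alpha^2T$, so $\sqrt{TH(\alpha)}\le\lambda\alpha T$. If $\lambda>1$, then $\alpha T\le\lambda\alpha T$. In either case,
$$\min\Big\{\alpha T,\sqrt{TH(\alpha)}\Big\}\le\frac{2C_0\mathcal V_T}\alpha+\sqrt{2C_0T\log T}.$$
This is (4). Integrating it over $[T^{-1/2},1]$ gives (5), since the interval $[0,T^{-1/2}]$ contributes at most $1/2$.

For (6) we need only $k=1$, but we carry a general $k\le T$ through the calculation for later use. Let
$$J=\lfloor\log_2(T/k)\rfloor,\qquad B_j=\min\{2^j,\,1+\mathcal V_{2^j}\}\quad(0\le j\le J).$$
Some learner has regret at most $B_j$ on sequences of length at most $2^j$. Restarted every $2^j$ rounds, it satisfies the hypothesis of Lemma 4 with $B=B_j$ and $\varepsilon=2^{-j}B_j$. Since $1\le kB_j\le\varepsilon T$, the lemma gives a constant $C_1\ge1$ such that
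$$\log2\mathcal N_1(\alpha_j,T)\le C_1(kB_j+\log T),\qquad\text{where }\alpha_j^2=C_12^{-j}B_j . \tag{11}$$

The $B_j$ are non-decreasing and $B_0=1$. Hence $\alpha_0\ge1$ and $\alpha_{j-1}\le2\alpha_j$. Every $\alpha$ with $\alpha_J\le\alpha\le1$ therefore lies in some interval $[\alpha_j,2\alpha_j]$: take the first $j$ with $\alpha_j\le\alpha$. By (3),
$$\mathfrak E_T\le\alpha_J^2T+\sum_{j=0}^J\alpha_j\sqrt{C_1kB_jT}+\sqrt{C_1T\log T}.$$
Since $2^J>T/(2k)$, we have $\alpha_J^2T\le C_1\sqrt{2kT}\,2^{-J/2}B_J$. Thus
$$\mathfrak E_T\le3C_1\sqrt{kT}\sum_{j=0}^J2^{-j/2}B_j+\sqrt{C_1T\log T}. \tag{12}$$
With $k=1$, this implies (6). ∎

**Proof of Theorem 7.** Assume statement 1 and fix $\alpha$. For some fixed $j$ we have $\alpha_j\le\alpha$, so (11) gives statement 4. Statement 4 implies statement 3. By (3), for every $\alpha\in(0,1]$,
$$\mathfrak E_T\le\alpha^2T/2+\sqrt{T\log2\mathcal N_1(\alpha,T)},$$
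so statement 3 implies statement 2. Theorem 5 shows that statement 2 implies statement 1.

The $O(\log T)$ comparison follows from Theorem 5 and (5). If $\mathcal V_T\asymp T^\theta$ with $\theta>1/2$, the sum in (6) is $O(T^\theta)$, so $\mathfrak E_T\asymp T^\theta$.

Conversely, suppose $\mathfrak E_T\asymp T^\theta$. Theorem 5 gives $\mathcal V_n=O(n^\theta)$. Splitting the sum in (6) at $2^j=\delta T$ gives
$$T^\theta\le C'\big(\delta^{\theta-1/2}T^\theta+\delta^{-1/2}\mathcal V_T+\sqrt{T\log T}\big),$$
where $C'$ is independent of $T$ and of $\delta\in(0,1)$. A small fixed $\delta$ yields $\mathcal V_T=\Omega(T^\theta)$. ∎

**Proof of Proposition 8.** The upper bound is the guarantee of online gradient descent.

For the lower bound, let $T^{-1/4}\le\alpha\le1/28$ and $d=\lfloor1/(768\alpha^2)\rfloor$, so that $1\le d\le T$. We claim that $H(\alpha)\ge d/8$. We may assume that $H=H(\alpha)$ is finite, attained by a cover $\mathcal E$ at rate $\lambda$.

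Cycle through orthonormal instances $e_1,\dots,e_d$ for $m=d\lfloor T/d\rfloor\ge T/2$ rounds, with independent uniform labels in $\{\pm1\}$. Fix $w\in\{\pm d^{-1/2}\}^d$. For a learner with mean prediction $\bar a_t$, we have $r_t=y_t(\langle w,x_t\rangle-\bar a_t)/2$. Since $\cosh x\le e^{x^2/2}$,
$$\mathbb E\exp\Big(-\frac\lambda3\Big(R+\frac\lambda6Q\Big)\Big)\le1 .$$
By Markov's inequality and a union bound, with probability at least $1/2$ every member of $\mathcal E$ satisfies
$$R+\tfrac\lambda6Q\ge-3H/\lambda\ge-3\lambda\alpha^2T .$$
On this event, (1) shows that the covering member has $Q\le24\alpha^2T$.

Average over $w$. For some label sequence, at least half of the $2^d$ comparators have a loss vector within squared distance $24\alpha^2T$ of that of a member of $\mathcal E$.

Two comparators that differ in $D$ coordinates have loss vectors at squared distance $Dm/d^2$. If both are close to the same member, then $Dm/d^2\le96\alpha^2T$, so $D\le d/4$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of the cube. Hence $|\mathcal E|e^{-d/8}\ge1/2$, which proves the claim.

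The integrand defining $\mathfrak E_T$ is therefore at least $c\sqrt T/\alpha$ on $[T^{-1/4},1/28]$. Integrating completes the proof. ∎

**Proof of Corollary 9.** The right-hand inequality is (10) with $\lambda=1$.

For the left-hand inequality, take an $\alpha$-cover $\mathcal E$ at rate one. By (1), some member has $R\le\alpha^2T$. The loss is convex, so replacing each output by its mean does not increase the loss. Play the weighted mean of these decisions, with weights proportional to $e^{-\mu\cdot(\text{past loss})}$. The weight argument in the proof of Lemma 3 bounds the regret against every member by $\mu^{-1}\log|\mathcal E|$. Hence $\mathcal V_T\le\alpha^2T+\mu^{-1}\log|\mathcal E|$. ∎

**Proof of Theorem 10.** The bound is trivial if $k>T$, so assume $k\le T$. By convexity, the restarted learners in the proof of (6) may be taken to output point masses.

Apply Lemma 4 to each of them with $\lambda=\kappa$ and with the weights supplied by (7) for $\Phi_t$. The members of the resulting family output points of $\mathcal D^k$. Their composite loss is $\Phi_t(u_{t,1},\dots,u_{t,k})$, and that of the comparator is $\Phi_t(c_{t,1},\dots,c_{t,k})$.

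By (7), the sum $\sum_t(e^{r_t}-1)$ in the composite problem is at most $\kappa^{-1}$ times the sum bounded in Lemma 4. So (11) holds for the covering numbers of the composite problem, with $C_1$ depending on $\kappa$. The derivation of (12) is unchanged, and Theorem 5 completes the proof. ∎

## References

N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

A. Block, Y. Dagan and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. *COLT*, 2021.

N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 1999.

N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

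P. Erdős and J. L. Selfridge. On a combinatorial game. *Journal of Combinatorial Theory, Series A*, 1973.

P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

S. Hanneke, S. Moran, V. Raman, U. Subedi and A. Tewari. Multiclass online learning and uniform convergence. *COLT*, 2023.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

A. Rakhlin and K. Sridharan. Online nonparametric regression. *COLT*, 2014.

A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *JMLR*, 16:155–186, 2015. arXiv:1006.1138.

V. Raman, U. Subedi and A. Tewari. A combinatorial characterization of supervised online learnability. arXiv:2307.03816, 2023.

S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

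S. Shao and D. Tao. A sharp dynamic Haussler lemma. arXiv:2610.29898, 2026.

T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
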